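# The numerical range and the best rate of convergence for the matrix equations $X\pm A^*X^{-1}A=I$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Scalar initial matrices can greatly accelerate the fixed-point iteration for $X\pm A^*X^{-1}A=I$ (the plus and minus equations) when $A$ is normal. We determine how far the iteration can be accelerated for general $A$, given a compact convex set $K$ containing the numerical range of $A$. For the plus equation, $K$ must lie in the disc $|w|<\frac12$. The answer is a non-Euclidean capacity $\kappa$ of $K$.

For the plus equation, $k$ shifted fixed-point steps, with shifts depending only on $K$ and $k$, give the maximal solution with relative error at most $400\kappa^{2k}$. Arbitrary shifts are covered by a hyperbolic analogue of Crouzeix's inequality, which we prove with constant 12. For the minus equation, every rate above $\kappa^2$ is attainable. If $K$ has interior points, no rational formula with as many occurrences of $A$ and $A^*$ has a better worst-case rate over matrices of all orders.

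Shifts also accelerate cyclic reduction for the plus equation. Suppose that the numerical range touches the circle $|w|=\frac12$ from inside at finitely many known points, with at most quadratic contact. Then residual $\epsilon$ is reached in $2\log_2\log(1/\epsilon)+O(1)$ steps, whereas the unshifted method can need about $\frac12\log_2(1/\epsilon)$. All results concern exact arithmetic.

## 1 Introduction

Let $A\in\mathbb C^{n\times n}$. We study the equations

$$X+sA^*X^{-1}A=I,\qquad s=\pm1. \tag{1}$$

Any positive definite right-hand side can be reduced to $I$ by a congruence.

Inequalities between Hermitian matrices refer to the semidefinite order. We write $\|\cdot\|$ for the spectral norm, $\rho(\cdot)$ for the spectral radius, and $\sigma_j(\cdot)$ for the $j$th largest singular value. The numerical range and numerical radius are $W(A)=\{x^*Ax:\|x\|=1\}$ and $\omega(A)=\max\{|w|:w\in W(A)\}$.

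If the plus equation has a positive definite solution, then $\omega(A)\le\frac12$ and there is a maximal solution $X_L$. If $\omega(A)<\frac12$, then $X_L$ exists and is the only positive definite solution with $\rho(X^{-1}A)<1$ [11]. The minus equation always has exactly one positive definite solution $X_L$, and $\rho(X_L^{-1}A)<1$ [12]. In both cases we put $S=X_L^{-1}A$. The basic iteration is the following.

**Algorithm 1**

$$X_0=I,\qquad X_k=I-sA^*X_{k-1}^{-1}A,\quad k=1,2,\ldots$$

Its rate $\limsup\|X_k-X_L\|^{1/k}$ is at most $\rho(S)^2$, usually with equality [16]. Meini's cyclic reduction [22] converges quadratically if $\rho(S)<1$. It slows down as $\rho(S)\to1$, and in the critical case $\rho(S)=1$ the guaranteed convergence is linear with rate $\frac12$ [6].

Ivanov, Hasanov and Uhlig [18] proposed starting from a matrix $\beta I$ determined by $\|A\|$. Fital and Guo [13] proved that, for normal $A$, this removes the dominant eigenvalues of $S$ from the rate. They observed little gain for general non-normal $A$. It is therefore natural to ask whether simple information about a general $A$ can make the iteration fast, and how fast.

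The analysis in [13] rests on the fact that, for normal $A$, the map

$$\eta(w)=\frac{2w}{1+\sqrt{1-4s|w|^2}} \tag{2}$$

takes the eigenvalues of $A$ to those of $S$. We apply this map to a compact convex set $K\supset W(A)$, contained in $|w|<\frac12$ if $s=1$. Let $\kappa$ be the hyperbolic ($s=1$) or elliptic ($s=-1$) capacity of $\eta(K)$. We prove the following.

- For the plus equation, $\eta(K)$ is a 12-spectral set for $S$ in a natural inner product (Theorem 7). A shifted form of Algorithm 1 has relative error at most $400\kappa^{2k}$ for suitable shifts (Theorem 8). Neither constant depends on $n$, $A$ or $K$.
- For the minus equation, the shifted iteration attains every rate above $\kappa^2$ (Theorem 9).
- If $K$ has interior points, $\kappa^2$ is the best worst-case rate, over matrices of all orders, among rational formulas of the same degree (Theorem 11).
- For the plus equation with $\omega(A)\le(1-\delta)/2$, and under a quadratic contact condition, shifts reduce the term $\frac12\log_2(1/\delta)$ in the step count of Meini's method to $\log_2\log(1/\delta)$ (Theorem 13). A residual bound for the critical case follows (Corollary 14).

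Möbius shifts are the idea behind ADI methods for Riccati equations [2,21,29], and our iteration is a version of that idea for (1). The error bounds that we know for those methods involve the counterpart of the unknown matrix $S$. The shifting technique of [7] uses eigenvalues and eigenvectors. Our bounds need only an enclosure of $W(A)$.

Crouzeix's inequality is $\|f(A)\|\le C\max_{W(A)}|f|$. It was proved in [8] and improved in [9], and the preprint [23] gives $C=2$. It does not yield our bounds, because $S$ is not a function of $A$ and $W(S)$ need not lie in the unit disc. We adapt the double-layer argument of [10], the estimate of [9] in the form given in [25], and Beckermann's bound for Faber polynomials [1]. Faber-type constructions of good shifts go back to Ganelius; see [26].

## 2 Preliminaries

Let $\mathbb D$ be the open unit disc and $\mathbb T$ its boundary. Throughout, $K$ is a compact convex set with more than one point, contained in $|w|<\frac12$ if $s=1$. Put

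$$\Omega=\eta(K)\subset\mathbb D,\qquad r=\max_{\lambda\in\Omega}|\lambda|.$$

The inverse of $\eta$ is $\xi(z)=z/(1+s|z|^2)$, for $z\in\mathbb D$.

### 2.1 The shifted iteration

Equation (1) gives the factorization

$$P(z):=zI-A-sz^2A^*=(I-szS^*)X_L(zI-S). \tag{3}$$

Since $\xi(z)+sz^2\overline{\xi(z)}=z$, every unit vector $x$ satisfies

$$x^*P(z)x=v+sz^2\bar v,\qquad v=\xi(z)-x^*Ax. \tag{4}$$

**Lemma 1** *If $W(A)\subset K$ and $z\in\mathbb D$, then $\sigma_n(P(z))\ge(1-|z|^2)\operatorname{dist}(\xi(z),K)$. In particular, the eigenvalues of $S$ lie in $\Omega$.*

**PROOF.** By (4), $\|P(z)x\|\ge(1-|z|^2)|v|$. The second statement follows from (3) and $\rho(S)<1$. □

Thus the worst rate of Algorithm 1 under the condition $W(A)\subset K$ is $r^2$. It is attained for $n=1$.

**Algorithm 2** *Choose shifts $z_1,z_2,\ldots\in\mathbb D$ and put $X_0=I$. For $k=1,2,\ldots$, with $z=z_k$, $\gamma=1-s|z|^2$ and $M=\bar zA+zA^*$, compute*

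$$N_k=\gamma X_{k-1}+s(|z|^2I-M),\qquad X_k=\gamma^{-1}\left(I-sM-sP(z)^*N_k^{-1}P(z)\right).$$

Zero shifts give Algorithm 1. A shift adds $O(n^2)$ operations to a step, although a nonreal shift requires complex arithmetic. Write

$$E_k=X_k-X_L,\qquad b_z(\lambda)=\frac{\lambda-z}{1-s\bar z\lambda}.$$

**Lemma 2** *Let $z=z_k$ and $D=(I-s\bar zS)^*X_L(I-s\bar zS)$. Then $N_k=D+\gamma E_{k-1}$. If this matrix is nonsingular, then*

$$E_k=s\,b_z(S)^*E_{k-1}(I+\gamma D^{-1}E_{k-1})^{-1}b_z(S). \tag{5}$$

**PROOF.** Expanding with $X_LS=A$ and $S^*X_LS=s(I-X_L)$ gives

$$D=\gamma X_L+s(|z|^2I-M),\quad Db_z(S)=-P(z),\quad s\,b_z(S)^*Db_z(S)=I-sM-\gamma X_L. \tag{6}$$

Hence $\gamma E_k=s\,b_z(S)^*\left(D-D(D+\gamma E_{k-1})^{-1}D\right)b_z(S)$, which is (5). □

### 2.2 Capacity and perimeter

Define

$$\kappa=\kappa(K)=\inf_{k\ge1}\ \inf_{z_1,\ldots,z_k\in\mathbb D}\ \max_\Omega|b_{z_1}\cdots b_{z_k}|^{1/k}. \tag{7}$$

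Zero shifts show that $\kappa\le r$. This number is Tsuji's hyperbolic or elliptic capacity of $\Omega$ [28].

For the rest of this section let $s=1$. It is classical that $\kappa>0$ and that there is a conformal map $\varphi$ of $\mathbb D\setminus\Omega$ onto the annulus $\kappa<|w|<1$, with $|\varphi|=1$ on $\mathbb T$ [28].

Give $\mathbb D$ the hyperbolic metric $2|dz|/(1-|z|^2)$. Its distance $d$ satisfies

$$\tanh\frac{d(z,\lambda)}2=|b_z(\lambda)|,\qquad \sinh\frac{d(z,\lambda)}2=\frac{|z-\lambda|}{\sqrt{(1-|z|^2)(1-|\lambda|^2)}}. \tag{8}$$

The map $2\xi$ takes this model of the hyperbolic plane to the Klein model, in which geodesics are straight. So $\Omega$ is hyperbolically convex. By the Cauchy–Crofton formula [27], its hyperbolic perimeter is

$$L=\int_0^{2\pi}\frac{h(\theta)}{\sqrt{1-h(\theta)^2}}\,d\theta,\qquad h(\theta)=\max_{w\in K}2\operatorname{Re}(e^{-i\theta}w). \tag{9}$$

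The boundary of a segment is counted twice. For $K=W(A)$, the number $h(\theta)$ is the largest eigenvalue of $e^{-i\theta}A+e^{i\theta}A^*$.

Call $K$ *regular* if it is bounded by a real-analytic Jordan curve. In that case $\Gamma$ denotes the positively oriented boundary of $\Omega$. Every $K$ is a Hausdorff limit of regular sets containing it in their interiors. By (7) and (9), $\kappa$ and $L$ converge along such a sequence.

**Proposition 3** *For $s=1$,*

$$\operatorname{arcsinh}\frac{2\pi}L\le\log\frac1\kappa\le\frac{\pi^2}L.$$

**PROOF.** We may assume that $K$ is regular. The first inequality is Gehring's theorem [15] that a disc has the largest capacity for a given hyperbolic perimeter. Indeed, the disc $|z|\le t$ has capacity $t$ and perimeter $4\pi t/(1-t^2)$.

For the second, let $u=\log|\varphi|/\log\kappa$ and fix a point of $\Gamma$. Map $\mathbb D$ onto the strip $|y|<\pi/2$ so that the supporting geodesic at this point becomes the real axis and $\Omega$ lies below it. The maximum principle gives $u\le1-2y/\pi$ for $y\ge0$. On the real axis, hyperbolic and Euclidean lengths agree. So the flux of $u$ through $\Gamma$ is at least $2/\pi$ per unit of hyperbolic length. The total flux is $2\pi/\log(1/\kappa)$. □

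Let $g$ be the integrand in (9). A direct computation and Proposition 3 give

$$\log\frac1r=\operatorname{arcsinh}\frac1{\max g},\qquad \log\frac1\kappa\ge\operatorname{arcsinh}\frac1{\operatorname{mean}g}. \tag{10}$$

Passing from the rate $r^2$ to the rate $\kappa^2$ therefore replaces a maximum by a mean. In particular, $\kappa<r$ unless $K$ is a disc centred at the origin.

The next lemma transfers moments from $\Gamma$ to $\mathbb T$ with a bound independent of $K$.

**Lemma 4** *Let $s=1$, let $K$ be regular, and put $c=\pi e$. For every continuous function $F$ on $\Gamma$ there is a measurable function $u$ on $\mathbb T$ such that*

$$|u|\le c\max_\Gamma|F|,\qquad \int_{\mathbb T}u(z)z^j\,dz=\int_\Gamma F(z)z^j\,dz\quad(j\ge0).$$

**PROOF.** We use two published results. First, the boundary of a hyperbolically convex domain in $\mathbb D$ has Euclidean length at most $\pi^2$ [4]. Second, if a positive measure $m$ on $\mathbb D$ satisfies

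$$\int\frac{1-|a|^2}{|1-\bar az|^2}\,dm(z)\le C\quad\text{for all }a\in\mathbb D,$$

then $\int|f|^2dm\le2eC\cdot\frac1{2\pi}\int_{\mathbb T}|f|^2|dz|$ for every $f$ in the Hardy space $H^2$ [24].

Let $m$ be arc length on $\Gamma$. The displayed integral is the length of $b_a(\Gamma)$, which bounds a hyperbolically convex domain. So we may take $C=\pi^2$. A polynomial $p$ is a product of two $H^2$ functions with modulus $|p|^{1/2}$ on $\mathbb T$. By the Cauchy–Schwarz inequality,

$$\int_\Gamma|p|\,|dz|\le c\int_{\mathbb T}|p|\,|dz|.$$

Now extend the functional $p\mapsto\int_\Gamma Fp\,dz$ to $L^1(\mathbb T)$ by the Hahn–Banach theorem. □

## 3 Convergence analysis from the numerical range

### 3.1 The plus equation

Let $s=1$ and $\omega(A)<\frac12$. Define

$$H=\sum_{j\ge0}S^jX_L^{-1}(S^*)^j,\qquad T=H^{-1/2}SH^{1/2}.$$

Since $H-SHS^*=X_L^{-1}$, we have $\|T\|<1$ and $H^{-1}\le X_L$. For any matrix $R$ with $\rho(R)<1$, expansion gives

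$$H-b_z(R)Hb_z(R)^*=(1-|z|^2)(I-\bar zR)^{-1}(H-RHR^*)(I-\bar zR)^{-*}. \tag{11}$$

In particular $\|b_z(T)\|<1$.

By a *Blaschke product* we mean a product of one or more factors $b_z$ and a unimodular constant. For such a function $B$ we have $\|B(T)\|<1$, so we may define

$$G(B)=H-B(S)HB(S)^*>0,\qquad E(B)=B(S)^*G(B)^{-1}B(S).$$

**Lemma 5** *Every Blaschke product $B$ satisfies*

$$0\le E(B)\le\|B(T)\|^2\,(X_L+E(B)). \tag{12}$$

*For any shifts, Algorithm 2 is well defined, $I=X_0\ge X_1\ge\cdots\ge X_L$, and $E_k=E(B_k)$ with $B_k(\lambda)=\lambda\,b_{z_1}(\lambda)\cdots b_{z_k}(\lambda)$.*

**PROOF.** With $Z=B(T)$ we have

$$H^{1/2}E(B)H^{1/2}=Z^*(I-ZZ^*)^{-1}Z=(I-Z^*Z)^{-1}-I. \tag{13}$$

Thus $E(B)\le\|Z\|^2(H^{-1}+E(B))$, and (12) follows.

We have $E_0=S^*X_LS=E(B_0)$. Suppose that $E_{k-1}=E(B_{k-1})$. Then $N_k\ge D>0$. By (11),

$$G(B_k)=G(B_{k-1})+\gamma B_{k-1}(S)D^{-1}B_{k-1}(S)^*.$$

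The identity $U(I+VU)^{-1}=(I+UV)^{-1}U$ now gives

$$E_{k-1}(I+\gamma D^{-1}E_{k-1})^{-1}=B_{k-1}(S)^*G(B_k)^{-1}B_{k-1}(S).$$

So $E_k=E(B_k)$ by (5). Finally, $B_k(T)^*B_k(T)$ decreases with $k$, and by (13) so does $E_k$. □

It remains to bound functions of the unknown matrix $T$. From (3) and $H-SHS^*=X_L^{-1}$ we get

$$P(z)^{-1}=(zI-S)^{-1}H+HS^*(I-zS^*)^{-1}.$$

Consider the matrix-valued differential

$$d\nu=\frac1{2\pi i}H^{-1/2}P(z)^{-1}H^{-1/2}dz=\frac1{2\pi i}\left((zI-T)^{-1}+T^*(I-zT^*)^{-1}\right)dz. \tag{14}$$

The first expression is controlled by $W(A)$, and the second reproduces functions of $T$.

**Lemma 6** *Let $K$ be regular and contain $W(A)$ in its interior.*

*(i) For bounded measurable $u$ on $\mathbb T$, $\|\int_{\mathbb T}u\,d\nu\|\le\sup|u|$. The measure $d\nu$ is Hermitian on $\mathbb T$, and $\int_{\mathbb T}f\,d\nu=f(T)$ for $f$ bounded and holomorphic in $\mathbb D$.*

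*(ii) For continuous $F$ on $\Gamma$,*

$$\left\|\int_\Gamma F\,d\nu+\Big(\int_\Gamma\bar F\,d\nu\Big)^*\right\|\le2\max_\Gamma|F|. \tag{15}$$

*Moreover, $\int_\Gamma f\,d\nu=f(T)$ for $f$ continuous on $\Omega$ and holomorphic in its interior.*

**PROOF.** The formulas for $f(T)$ follow from Cauchy's theorem, since $(I-zT^*)^{-1}$ is holomorphic on the closed unit disc.

We also use the following consequence of the Cauchy–Schwarz inequality: a positive semidefinite matrix measure $\mu$ of total mass $mI$ satisfies $\|\int F\,d\mu\|\le m\sup|F|$.

For $z=e^{i\theta}$ we have $P(z)^{-1}dz/i=(I-\bar zA-zA^*)^{-1}d\theta$. So $d\nu$ is positive on $\mathbb T$, with mass $I$. This proves (i).

On $\Gamma$, the measure $d\nu+d\nu^*$ has mass $2I$. We show that it is positive semidefinite. Parametrize $\Gamma$ by $z(t)$. Then $w(t)=\xi(z(t))$ traverses $\partial K$ positively, and

$$w'=\frac{z'-z^2\overline{z'}}{(1+|z|^2)^2}.$$

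For a unit vector $x$, let $v=w(t)-x^*Ax$. Convexity of $K$ gives $\operatorname{Im}(\bar vw')\ge0$. By (4),

$$\operatorname{Re}\left(i\overline{z'}\,x^*P(z)x\right)=\operatorname{Im}\left(\bar v\,(z'-z^2\overline{z'})\right)\ge0.$$

So $i\overline{z'}P(z)$ has positive semidefinite Hermitian part. The same holds for its inverse, which is a positive multiple of $z'P(z)^{-1}/i$. This proves (ii). □

We can now prove the hyperbolic analogue of Crouzeix's inequality.

**Theorem 7** *Let $s=1$ and $\omega(A)<\frac12$. If $f$ is holomorphic near $\eta(W(A))$, then*

$$\|f(T)\|\le12\max_{\eta(W(A))}|f|.$$

**PROOF.** Let $K$ be regular and contain $W(A)$ in its interior. Let $C$ be the supremum of $\|f(T)\|$ over functions that are holomorphic and bounded by 1 in the interior of $\Omega$. It is finite by Lemma 1. It does not change if $f$ is required to be continuous on $\Omega$, as one sees by dilating in a conformal coordinate.

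Take such a continuous $f$, and let $u$ be given by Lemma 4 for $F=\bar f$. The function

$$g(\lambda)=\frac1{2\pi i}\int_\Gamma\frac{\overline{f(z)}}{z-\lambda}\,dz-\frac1{2\pi i}\int_{\mathbb T}\frac{u(z)}{z-\lambda}\,dz$$

is holomorphic in the interior of $\Omega$ and does not depend on $A$. The second term in (14) is a power series in $z$, so by Lemma 4 it cancels in the difference

$$\int_\Gamma\bar f\,d\nu-\int_{\mathbb T}u\,d\nu=g(T).$$

Lemma 6 therefore gives

$$\|f(T)+g(T)^*\|\le2+c. \tag{16}$$

For $\lambda$ in the interior of $\Omega$, apply (16) to the $1\times1$ matrix $A=\xi(\lambda)$, for which $T=\lambda$. This shows that $|g|\le3+c$.

Return to the given $A$ and put $Z=f(T)$. Then

$$ZZ^*Z=Z\,(Z^*+g(T))\,Z-(fgf)(T).$$

Since $\|ZZ^*Z\|=\|Z\|^3$, taking the supremum over $f$ gives $C^3\le(2+c)C^2+(3+c)C$. Hence $C\le3+c<12$. Finally, let $K$ shrink to $W(A)$. □

Replacing $A$ by $tA$ and $f(\lambda)$ by $p(\lambda/t)$, and letting $t\to0$, we recover Crouzeix's inequality for polynomials $p$. So the constant in Theorem 7 cannot be smaller than 2.

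Our main convergence result for the plus equation follows. Since $X_k\le I$, its relative bounds are also bounds on $\|X_k-X_L\|$.

**Theorem 8** *Let $s=1$ and $K\subset\{|w|<\frac12\}$. The following statements hold for Algorithm 2 and every matrix $A$, of any order, with $W(A)\subset K$.*

*(i) For arbitrary shifts,*

$$0\le X_k-X_L\le144\max_\Omega|b_{z_1}\cdots b_{z_k}|^2\,X_k.$$

*(ii) Let $m=\lceil L\rceil$. Use cyclically $m$ shifts that divide the boundary of $\Omega$ into arcs of equal hyperbolic length. Then $X_k-X_L\le144\cdot16^{-\lfloor k/m\rfloor}X_k$.*

*(iii) For every $k\ge1$ there are shifts $z_1,\ldots,z_k$, depending only on $K$ and $k$, such that*

$$0\le X_k-X_L\le400\,\kappa^{2k}X_k.$$

**PROOF.** Part (i) follows from Lemma 5 and Theorem 7.

In (ii), every boundary point is within hyperbolic distance $\frac12$ of a shift. By (8) and the maximum principle, $|b_{z_1}\cdots b_{z_m}|\le\tanh\frac14<\frac14$ on $\Omega$. Now apply (i).

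For (iii), it suffices to find a Blaschke product $b$ with $k$ factors, independent of $A$, such that $\|b(T)\|\le20\kappa^k$. Since $2+2c<20$, we may enlarge $K$ slightly, assume that it is regular and contains $W(A)$ in its interior, and prove

$$\|b(T)\|\le(2+2c)\kappa^k. \tag{17}$$

We may also assume that the right-hand side is less than 1, since otherwise any $b$ will do.

The map $\varphi$ extends holomorphically across $\Gamma$ and $\mathbb T$, and $d\nu$ is holomorphic between these curves. Put

$$J=\int_{\mathbb T}\varphi^kd\nu=\int_\Gamma\varphi^kd\nu.$$

We have $\bar\varphi=\kappa^2/\varphi$ on $\Gamma$ and $\bar\varphi=1/\varphi$ on $\mathbb T$. As $d\nu$ is Hermitian on $\mathbb T$,

$$\int_\Gamma\bar\varphi^{\,k}d\nu=\kappa^{2k}\int_{\mathbb T}\varphi^{-k}d\nu=\kappa^{2k}J^*.$$

So (15) gives $(1+\kappa^{2k})\|J\|\le2\kappa^k$.

Apply Lemma 4 with $F=\varphi^k$. It gives $u$ with $|u|\le c\kappa^k$ and $\int_{\mathbb T}(\varphi^k-u)z^jdz=0$ for all $j\ge0$. Thus $\varphi^k-u$ is the boundary function of a bounded holomorphic function $\psi$ in $\mathbb D$. By Lemma 6(i),

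$$\|\psi(T)\|\le\|J\|+c\kappa^k\le(2+c)\kappa^k.$$

Writing $\psi$ as a Poisson integral, we see that

$$|\psi(t\zeta)-\varphi(\zeta)^k|\le c\kappa^k+o(1)\qquad(t\uparrow1),$$

uniformly for $\zeta\in\mathbb T$. On $\mathbb T$ the function $\varphi^k$ is unimodular with winding number $k$, and $c\kappa^k<1$. So $\psi$ has exactly $k$ zeros in $\mathbb D$.

Let $b$ be the Blaschke product with these zeros. The maximum principle gives $|b/\psi|\le(1-c\kappa^k)^{-1}$ in $\mathbb D$. By Lemma 6(i) again,

$$\|b(T)\|\le\frac{(2+c)\kappa^k}{1-c\kappa^k}\le(2+2c)\kappa^k,$$

where the last step uses $(2+2c)\kappa^k<1$. This is (17). □

By Proposition 3 and $\operatorname{arcsinh}x\ge x/(1+x)$, the shifts in (iii) give relative error at most $\epsilon$ as soon as

$$k\ge\frac{L+2\pi}{4\pi}\log\frac{400}\epsilon. \tag{18}$$

### 3.2 The minus equation

For the minus equation we obtain every rate above $\kappa^2$, with a constant that depends on $K$ and on the rate.

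**Theorem 9** *Let $s=-1$ and $q>\kappa$. There are a sequence of shifts and a constant $C$, depending only on $K$ and $q$, such that Algorithm 2 is well defined and*

$$\|X_k-X_L\|\le Cq^{2k},\qquad k\ge0,$$

*for every $A$ with $W(A)\subset K$.*

**PROOF.** We may assume that $q<1$. All constants below are uniform in $A$. With $a=2\max_K|w|$ we have $\|A\|\le a$ and $I\le X_L\le(1+a^2)I$.

We first show that zero shifts give uniform convergence. Suppose that $t^{-1}X_L\le X_k\le tX_L$ with $t\ge1$. This holds for $k=0$ with $t=1+a^2$. After a zero shift,

$$I+t^{-1}(X_L-I)\le X_{k+1}\le I+t(X_L-I).$$

Put $t'=(1+a^2t)/(1+a^2)$. Using $I\ge X_L/(1+a^2)$, and the convexity of $1/t$ for the lower bound, we get $X_L/t'\le X_{k+1}\le t'X_L$. So each step multiplies $t-1$ by $a^2/(1+a^2)$.

Choose $q_1\in(\kappa,q)$ and, by (7), a product $b=b_{\zeta_1}\cdots b_{\zeta_m}$ with $|b|<q_1^m$ on $\Omega$. The same bound holds on some contour in $\mathbb D$ surrounding $\Omega$. By (3) and Lemma 1, the resolvent of $S$ is uniformly bounded on this contour. Cauchy's formula gives $\|b(S)^\ell\|\le C_1q_1^{m\ell}$ for all $\ell$. It also bounds $b_z(S)$ and $D^{-1}$ for each of the shifts $z=\zeta_j$.

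Fix $\ell$ with $C_1^2q_1^{2m\ell}\le\frac12q^{2m\ell}$. If the current error $E$ is small enough, then by (5) we can carry out $\ell$ cycles through $\zeta_1,\ldots,\zeta_m$. The intermediate errors are $O(\|E\|)$, and the final error is

$$\pm\,(b(S)^\ell)^*E\,b(S)^\ell+O(\|E\|^2).$$

Its norm is at most $q^{2m\ell}\|E\|$ when $\|E\|$ is below a uniform threshold. It therefore suffices to take a fixed number of zero shifts and then repeat $\zeta_1,\ldots,\zeta_m$. □

## 4 Optimality of the rate

We compare Algorithm 2 with all formulas of the same size. A *rational formula* is built by sums, products and inverses from the letters $A$ and $A^*$ and from constants $C\otimes I$, where $C$ is any rectangular scalar matrix. Its *degree* is the total number of occurrences of the two letters. Degree measures the size of a formula and is not an operation count: cyclic reduction reaches exponentially large degrees by reusing intermediate results.

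The iterate $X_k$ of Algorithm 2 has degree at most $2k$. Indeed, $\gamma X_k$ is the Schur complement of the leading block in

$$\mathcal M=\begin{pmatrix}N_k&P(z)\\ sP(z)^*&I-sM\end{pmatrix}.$$

The $2\times2$ coefficient matrices of $A$, $A^*$ and $X_{k-1}$ in $\mathcal M$ have rank one, so each of the three needs to occur only once. Border $\mathcal M$ with the last block row and column $(0,I,0)$. The Schur complement is then minus the last diagonal block of the inverse. The same count applies with any scalar initial matrix.

The next lemma is an instance of the displacement rank principle [19]. Upper bounds for the singular values of off-diagonal blocks and of updates, for quadratic matrix equations, appear in [3,20]. We shall need lower bounds.

**Lemma 10** *Let $A=\begin{pmatrix}A_{11}&A_{12}\\0&A_{22}\end{pmatrix}$ with $\operatorname{rank}A_{12}\le1$. Let $R$, of the same size and partitioned in the same way, be the value at $A$ of a rational formula of degree $m$. Then $\operatorname{rank}R_{12}+\operatorname{rank}R_{21}\le m$.*

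**PROOF.** Let $J=\operatorname{diag}(I,-I)$ and $A'=JAJ$. The formula is also defined at $A'$, with value $JRJ$. Both $A-A'$ and $A^*-A'^*$ have rank at most one. We have

$$UV-U'V'=(U-U')V+U'(V-V'),\qquad U^{-1}-U'^{-1}=U^{-1}(U'-U)U'^{-1}.$$

By induction, the values of any subformula at $A$ and $A'$ differ by a matrix whose rank is at most the degree of that subformula. Hence $\operatorname{rank}(R-JRJ)\le m$. □

**Theorem 11** *Let $s=\pm1$ and let $K$ have interior points. There is a constant $c_K>0$ with the following property. For every $k\ge0$ there is a matrix $A$ of order $2k+4$, with $W(A)\subset K$, such that*

$$\|R-X_L\|\ge c_K\,\frac{\kappa^{2k}}{(k+1)^3}$$

*whenever $R$ is the value at $A$ of a rational formula of degree at most $2k$.*

The matrix is chosen before the formula. So the scalars in the formula may depend on $A$ in any way.

**PROOF.** All constants depend only on $K$. Since $\Omega$ contains a disc, $\kappa>0$. Put $N=k+2$.

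*Choice of points.* Let $\lambda_1,\ldots,\lambda_N\in\Omega$ maximize $\prod_{i<j}|b_{\lambda_j}(\lambda_i)|$. Since $|b_z(\lambda)|$ is symmetric in $z$ and $\lambda$, each $\lambda_i$ maximizes $\prod_{j\ne i}|b_{\lambda_j}|$ on $\Omega$. By (7), this maximum is at least $\kappa^{N-1}$.

Fix an interior point $w_0$ of $K$, and for $0<\tau<1$ put

$$z_i=\eta\big((1-\tau)\xi(\lambda_i)+\tau w_0\big).$$

On $K$, the map $w\mapsto\eta((1-\tau)w+\tau w_0)-\eta(w)$ has supremum and Lipschitz constant $O(\tau)$. Also, $\xi$ is Lipschitz on $\Omega$. Hence $|b_{z_j}(z_i)|\ge(1-C\tau)|b_{\lambda_j}(\lambda_i)|$ for some $C\ge1$. Take $\tau=1/(2CN)$. Then

$$\pi_i:=\prod_{j\ne i}|b_{z_j}(z_i)|\ge\tfrac12\kappa^{N-1}.$$

Moreover, the convex hull of the points $\xi(z_i)$ has distance at least $c_1/N$ from the complement of $K$.

Let $F$ be the matrix with entries $(1-s\bar z_iz_j)^{-1}$. Cauchy's determinant formula gives

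$$|(F^{-1})_{ij}|=\frac{(1-s|z_i|^2)(1-s|z_j|^2)}{|1-s\bar z_iz_j|\,\pi_i\pi_j}.$$

Therefore

$$\sigma_N(F)\ge\frac{1-r^2}{16N}\,\kappa^{2N-2},\qquad \|F\|\le\frac N{1-r^2}. \tag{19}$$

*Construction of the equation.* Let $\Lambda=\operatorname{diag}(z_1,\ldots,z_N)$, $Y=(I+s\Lambda^*\Lambda)^{-1}$ and $Z=tF/N$, where $t>0$ is small. Then $\|Z\|=O(t)$, and $Z-s\Lambda^*Z\Lambda$ has rank one. Define

$$U=\begin{pmatrix}Y^{1/2}&0\\-sY^{-1/2}Z^*\Lambda&Y^{1/2}\end{pmatrix},\qquad V=\begin{pmatrix}Y^{1/2}\Lambda&Y^{-1/2}Z\\0&Y^{1/2}\Lambda\end{pmatrix}.$$

Multiplication gives

$$U^*V=\begin{pmatrix}Y\Lambda&Z-s\Lambda^*Z\Lambda\\0&Y\Lambda\end{pmatrix},\qquad (U^*U)_{12}=-s\Lambda^*Z,\qquad (V^*V)_{12}=\Lambda^*Z.$$

So $Q=U^*U+sV^*V$ is block diagonal, and $Q=I+O(t^2)$. Put

$$A=Q^{-1/2}U^*VQ^{-1/2},\qquad X=Q^{-1/2}U^*UQ^{-1/2}.$$

Then $X>0$ solves (1), and

$$A=\operatorname{diag}(Y\Lambda,Y\Lambda)+O(t),\qquad X^{-1}A=\operatorname{diag}(\Lambda,\Lambda)+O(t).$$

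The diagonal entries of $Y\Lambda$ are the points $\xi(z_i)$. Take $t=c_2/N$ with $c_2$ small enough. Then $W(A)\subset K$, $Q\le2I$ and $\|X^{-1}A\|<1$. In particular $X=X_L$.

*The error.* Lemma 10 applies to $A$, so $R_{12}$ or $R_{21}$ has rank at most $k$. Since $X$ is Hermitian,

$$\|R-X\|\ge\sigma_{N-1}(X_{12})\ge\tfrac12\sigma_{N-1}(\Lambda^*Z)\ge\tfrac12\sigma_{N-1}(\Lambda^*Z\Lambda)\ge\tfrac12\sigma_N(Z).$$

The last inequality holds because $s\Lambda^*Z\Lambda$ differs from $Z$ by a matrix of rank one. Now use $Z=c_2F/N^2$ and (19). □

Let $e_k$ be the supremum, over matrices of all orders with $W(A)\subset K$, of the distance from $X_L$ to the values of formulas of degree at most $2k$. If $K$ has interior points, Theorems 8, 9 and 11 give, for both equations,

$$\lim_{k\to\infty}e_k^{1/k}=\kappa^2. \tag{20}$$

The order of the matrices in Theorem 11 has to grow with $k$. For the plus equation, $n$ shifts at the eigenvalues of $S$ give $X_n=X_L$, by Lemma 5.

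## 5 Convergence improvement of cyclic reduction

In this section $s=1$. We insert a shift before each step of Meini's method. The idea is related to optimal scaling of iterations for the polar decomposition and the square root [5,14]. See also [17] for palindromic cyclic reduction, which covers the case $A=A^*$. Theorem 7 allows us to analyse it for non-normal $A$.

**Algorithm 3** *Put $A_0=A$ and $Q_0=X_0=I$. For $k=1,2,\ldots$, with $z=z_k\in\mathbb D$ and $\gamma=1-|z|^2$, compute*

$$\hat A=\gamma^{-1}(A_{k-1}-zQ_{k-1}+z^2A_{k-1}^*),$$

$$\hat Q=\gamma^{-1}\left((1+|z|^2)Q_{k-1}-2\bar zA_{k-1}-2zA_{k-1}^*\right),$$

$$A_k=\hat A\hat Q^{-1}\hat A,\qquad Q_k=\hat Q-\hat A\hat Q^{-1}\hat A^*-\hat A^*\hat Q^{-1}\hat A,$$

$$X_k=X_{k-1}+\tfrac12(\hat Q-Q_{k-1})-\hat A^*\hat Q^{-1}\hat A.$$

Zero shifts give Meini's method. A shift again adds $O(n^2)$ operations to a step.

**Lemma 12** *Let $\omega(A)<\frac12$, $B_0(\lambda)=\lambda$ and $B_k=(b_{z_k}\circ B_{k-1})^2$. Then Algorithm 3 is well defined and*

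$$0\le X_k-X_L\le144\max_{\eta(W(A))}|B_k|^2\,X_k.$$

**PROOF.** Each $B_k$ is a Blaschke product. Put $S_k=B_k(S)$ and $Y_k=G(B_k)^{-1}$. By (12) and Theorem 7, it suffices to prove

$$A_k=Y_kS_k,\qquad Q_k=Y_k+E(B_k),\qquad X_k=X_L+E(B_k). \tag{21}$$

This holds for $k=0$. Assume it for $k-1$, and let $\hat B=b_z\circ B_{k-1}$, $\hat S=\hat B(S)$ and $\hat Y=G(\hat B)^{-1}$. By (11),

$$\hat Y=\gamma^{-1}(I-\bar zS_{k-1})^*Y_{k-1}(I-\bar zS_{k-1}).$$

Put $\Delta=\frac12(\hat Q-Q_{k-1})$. Expanding as in (6) gives

$$\hat Y=Y_{k-1}+\Delta,\qquad \hat Y\hat S=\hat A,\qquad E(\hat B)=E(B_{k-1})+\Delta.$$

Hence $\hat Q=\hat Y+\hat S^*\hat Y\hat S>0$.

Next, $Y_k^{-1}=\hat Y^{-1}+\hat S\hat Y^{-1}\hat S^*$, so the Woodbury formula gives $Y_k=\hat Y-\hat A\hat Q^{-1}\hat A^*$. Using $\hat A^*\hat S=\hat S^*\hat A=\hat Q-\hat Y$, we obtain

$$Y_k\hat S^2=\hat A\hat Q^{-1}\hat A,\qquad E(B_k)=\hat S^*(\hat Q-\hat Y)\hat Q^{-1}\hat A=E(\hat B)-\hat A^*\hat Q^{-1}\hat A.$$

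These identities give (21). □

Let $\Theta\subset\mathbb T$ be finite and nonempty, and let $\alpha>0$. The *quadratic contact condition* is

$$I-\bar\zeta A-\zeta A^*\ge\alpha\operatorname{dist}(\zeta,\Theta)^2I\qquad\text{for all }\zeta\in\mathbb T. \tag{22}$$

It is a condition on $W(A)$ alone. When $X_L$ exists, the left-hand side equals $(\zeta I-S)^*X_L(\zeta I-S)$ by (3). So in the critical case (22) holds for some $\alpha$ whenever the unimodular eigenvalues of $S$ are semisimple and belong to $\Theta$.

**Theorem 13** *Let $\delta,\epsilon\in(0,\frac12]$. Suppose that $A$ satisfies (22) and $\omega(A)\le(1-\delta)/2$. With shifts depending only on $\Theta$ and $\delta$, Algorithm 3 gives $0\le X_k-X_L\le\epsilon X_k$ for all*

$$k\ge\log_2\log\frac1\delta+\log_2\log\frac1\epsilon+C,$$

*where $C$ depends only on $\Theta$ and $\alpha$.*

**PROOF.** All constants depend only on $\Theta$ and $\alpha$. Let $\lambda\in\eta(W(A))$. For $\zeta\in\mathbb T$, condition (22) gives

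$$\alpha\operatorname{dist}(\zeta,\Theta)^2\le1-2\operatorname{Re}(\bar\zeta\xi(\lambda))=\frac{|\zeta-\lambda|^2}{1+|\lambda|^2}.$$

Taking $\zeta$ nearest to $\lambda$, we get

$$\operatorname{dist}(\lambda,\Theta)\le(1+\alpha^{-1/2})(1-|\lambda|). \tag{23}$$

Also $d(0,\lambda)\le\operatorname{artanh}(1-\delta)\le\log(1/\delta)$. We choose the shifts in three stages.

*Merging the contact points.* If $z$ lies on the geodesic joining two points of $\mathbb T$, then $b_z$ sends them to opposite points, and $b_z^2$ sends them to the same point. So after $j\le|\Theta|-1$ steps, $B_j$ maps $\Theta$ to a single point $\zeta_*\in\mathbb T$.

Let $\mu=B_j(\lambda)$. The function $B_j$ is Lipschitz on the closed disc, and the Schwarz–Pick lemma gives $1-|\lambda|\le C_1(1-|\mu|)$. Hence (23) implies $|\mu-\zeta_*|\le C_2(1-|\mu|)$. By (8), $d(\mu,|\mu|\zeta_*)\le R$ for a constant $R$. The Schwarz–Pick lemma also gives

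$$d(0,\mu)\le\ell:=2+d(0,B_j(0))+\log(1/\delta).$$

Thus the image of $\eta(W(A))$ lies within distance $R$ of a known geodesic segment of length $\ell$.

*Folding the segment.* Take the hyperbolic midpoint of the segment as the next shift $z$. Up to a rotation, $b_z$ maps the segment to an interval $[-t,t]$. Squaring maps this to $[0,t^2]$, whose length is at most half that of the segment. By the Schwarz–Pick lemma, the new image of $\eta(W(A))$ lies within distance $R$ of the new segment.

After $\lceil\log_2\ell\rceil$ such steps, the segment has length at most 1 and has an endpoint at 0. The current Blaschke product is then bounded on $\eta(W(A))$ by $\tanh\frac{R+1}2<1$.

*Zero shifts.* Each further step with shift 0 squares this bound. By Lemma 12, $\log_2\log(1/\epsilon)+O(1)$ such steps suffice. □

**Corollary 14** *Let $A$ satisfy (22), possibly with $\omega(A)=\frac12$, and let $0<\epsilon\le\frac12$. Apply Algorithm 3 to $A/\sqrt{1+\epsilon}$, with the shifts of Theorem 13 for $\delta=\epsilon/4$. After $2\log_2\log(1/\epsilon)+O(1)$ steps it gives a matrix $X>0$ with*

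$$0\le X+A^*X^{-1}A-I\le\epsilon I.$$

*The $O(1)$ term depends only on $\Theta$ and $\alpha$.*

**PROOF.** The matrix $A'=A/\sqrt{1+\epsilon}$ satisfies (22) with $\alpha/2$, and $\omega(A')\le(1-\epsilon/4)/2$. Let $X'$ be its maximal solution. Theorem 13 with tolerance $\epsilon/2$ gives $X'\le X\le(1+\epsilon)X'$. Since $A^*X'^{-1}A=(1+\epsilon)(I-X')$, it follows that

$$I-X'\le A^*X^{-1}A\le(1+\epsilon)(I-X').$$

Adding the two pairs of inequalities completes the proof. □

For comparison, when $A=\frac12$ the residual after $k$ steps of Meini's method is $1/(2^{k+1}(2^k+1))$. That method then needs about $\frac12\log_2(1/\epsilon)$ steps.

## 6 Examples

The numbers below come from the formulas proved above, not from floating-point experiments.

**Example 1.** For the plus equation, let $K$ be the disc $|w-a|\le a$ with $a=(1-\delta)/4$. The matrices with $W(A)\subset K$ are $A=a(I+N)$ with $\omega(N)\le1$. They include

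$$A=a\begin{pmatrix}1&2\\0&1\end{pmatrix}.$$

For small $\delta$ this matrix has norm greater than $\frac12$, so the initial matrix $\beta I$ of [13,18] is not defined.

Here $h(\theta)=(1-\delta)\cos^2(\theta/2)$, and (22) holds with $\Theta=\{1\}$ and $\alpha=\frac14$. The integrand in (9) is at most $\sqrt{h/(2(1-h))}$. Integration gives $L\le\sqrt2\log(4/\delta)$. So Algorithm 2 needs $O(\log(1/\delta))$ steps per digit. Algorithm 1 needs, asymptotically and in the worst case, a number of order $\delta^{-1/2}$.

Table 1 gives counts for $\delta=10^{-8}$ and relative error $10^{-10}$.

**Table 1.** Number of steps for Example 1

| | Zero shifts: needed for the scalar $A=2a$ | With shifts: sufficient whenever $W(A)\subset K$ |
|---|---|---|
| Fixed-point iteration | more than 50000 | 66 |
| Cyclic reduction | 16 | 8 |

The counts for zero shifts follow from (13). The count 66 follows from Theorem 8(iii) and Proposition 3.

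For the count 8, note that a point $x+iy$ of the Klein disc has distance $\operatorname{arcsinh}(|y|/\sqrt{1-x^2-y^2})$ from the point $x$. So $\Omega$ lies within distance $\operatorname{arcsinh}1$ of a segment of length $\operatorname{artanh}(1-\delta)<9.56$. A folding step changes the length $\ell$ to $\log\cosh(\ell/2)$. After three such steps, $|B_3|<0.51$ on $\Omega$. Five zero shifts then suffice.

**Example 2.** For the plus equation, let $K$ be a disc centred at 0. Then $\kappa=r$, and by (20) the worst-case rate of Algorithm 1 cannot be improved. By (10), these discs are the only convex sets with this property.

**Example 3.** For the minus equation, let $K$ lie in the sector $|\arg w|\le\phi<\pi/2$. Take $z=\sqrt2-1$. For $\lambda\in\Omega$,

$$|b_z(\lambda)|^2=\frac{\sqrt2-t}{\sqrt2+t},\qquad t=\frac{1-|\lambda|^2+2\operatorname{Re}\lambda}{1+|\lambda|^2}\ge\cos\phi.$$

Hence $\kappa^2\le(\sqrt2-\cos\phi)/(\sqrt2+\cos\phi)$, however large $K$ is. In contrast, $r^2\to1$ as $\max_K|w|\to\infty$.

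## 7 Conclusions

For the plus equation with $\omega(A)<\frac12$, a large improvement of the fixed-point iteration does not require $A$ to be normal or nearly normal. An enclosure $K$ of the numerical range determines shifts and error bounds with absolute constants. The number of steps per digit is governed by the hyperbolic perimeter (9). When $K$ has interior points, the resulting rate $\kappa^2$ is the best worst-case rate among rational formulas of the same degree. Under the contact condition (22), shifts also reduce the dependence of Meini's method on the distance to the critical case from logarithmic to doubly logarithmic.

For the minus equation and $K$ with interior points, the best worst-case rate is again $\kappa^2$, now with the elliptic capacity, but our constants depend on $K$.

We have not analysed rounding errors, which deserve attention when shifts are close to the unit circle. The best constant in Theorem 7, which lies between 2 and 12, also remains open.
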